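# Representation Theorems for Actual Powers over General Concurrent Game Frames: Sharp Bounds on the Number of Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The actual powers of a coalition are the exact sets of outcomes that its joint actions leave open. For two agents, Chen, Ju and Ågotnes characterized these powers by a short list of conditions in each of the eight classes of general concurrent game frames. We determine how many outcomes per state such a characterization can allow if it is to hold for all finite numbers of agents at once.

For the four classes that impose independence of agents, the answer is two. With at most two outcomes, one further condition completes the list. With three, representability is undecidable.

For the other four classes, the answer is three. With at most three outcomes, the two-agent conditions suffice unchanged, with infinite action sets allowed. With four, representability is EXPTIME-complete, even though the input lists the powers of every coalition.

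In both lower bounds, the number of agents is part of the input.

## 1 Introduction

In a *concurrent game frame*, agents act simultaneously, and their joint action determines which states may come next. A joint action of a coalition leaves a set of outcomes open. This set is an *actual power* of the coalition, and each of its supersets is an *alpha power*. A *representation theorem* describes the assignments of powers to coalitions that arise from games.

For alpha powers, Pauly [13] and Goranko, Jamroga and Turrini [8] obtained such a theorem. One list of conditions works for every finite number of agents and every number of outcomes. For actual powers, van Benthem, Bezhanishvili and Enqvist [1] treated the individual players of two-player games.

Li and Ju [12] made seriality (S), independence of agents (I) and determinism (D) optional, which gives eight classes of *general* concurrent game frames. Chen, Ju and Ågotnes [5] characterized the actual powers of all coalitions in all eight classes, assuming two agents. They showed that their conditions are insufficient for three agents [6], and asked for conditions that cover arbitrary finite sets of agents.

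The closest work on this question is their paper [7]. It characterizes all eight classes by the existence of an indexed witness structure. It also characterizes the four classes without independence by the existence of a *coherent profile cover*, a family of simultaneous choices of one power for each coalition. Both criteria ask for an auxiliary object, whereas the two-agent conditions can be read directly off the powers.

We show exactly how far direct conditions can go, measured by the number of outcomes at a state. The number of agents is finite but unbounded throughout. The table summarizes the results.

| Outcomes per state | Classes $\epsilon$, S, D, SD | Classes I, SI, ID, SID |
|---|---|---|
| at most 2 | the conditions of [5] suffice | one more condition is needed and suffices |
| at most 3 | the conditions of [5] suffice | representability is undecidable |
| at most $k$, for $k\ge4$ | representability is EXPTIME-complete | representability is undecidable |

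Thus the witness structures of [7] cannot be replaced by any decidable criterion when independence is imposed. Without independence, profile covers cannot be replaced by any criterion checkable in polynomial time. Neither conclusion rests on a complexity-theoretic assumption.

It is well known that three independent coordinates can cause undecidability. Hirsch, Hodkinson and Kurucz [11] proved this for product modal logics and for recognizing their finite frames, and Herzig and Schwarzentruber [10] proved it for group STIT. Our encoding of tilings in a product of sets belongs to this tradition. In those results, however, the frame or the formula grows with the instance. Here there are no formulas and only three states, so each coalition carries at most seven bits of information. The main task is to store many interacting relations in such a frame.

Section 2 fixes the framework. Section 3 treats the classes with independence, and Section 4 those without it. Section 5 concludes.

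## 2 Preliminaries

We first recall the game frames and neighborhood frames of [5]. We then reduce representation to a question about a single state. Finally, we recall the profile criterion of [7].

### 2.1 General concurrent game frames and eight classes

Let $\mathtt{AG}$ be a finite nonempty set of agents, whose subsets are **coalitions**.

**Definition 2.1 (General concurrent game frames).** A **general concurrent game frame**, or **game frame**, consists of nonempty sets $\mathtt{ST}$ of states and $\mathtt{AC}$ of actions, possibly infinite, and a map
$$\mathsf{out}:\mathtt{ST}\times\mathtt{AC}^{\mathtt{AG}}\to\mathcal P(\mathtt{ST}).$$
For a **joint action** $\sigma_C\in\mathtt{AC}^C$ of a coalition $C$, put
$$\mathsf{out}(s,\sigma_C)=\bigcup\{\mathsf{out}(s,\sigma)\mid \sigma\in \mathtt{AC}^{\mathtt{AG}},\ \sigma|_C=\sigma_C\}.$$
We call $\sigma_C$ **available** at $s$ if this set is nonempty. The game frame is:

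- **serial** if every coalition has an available joint action at every state;
- **independent** if, at every state, the union of available joint actions of disjoint coalitions is available;
- **deterministic** if, at every state, each available joint action of $\mathtt{AG}$ has exactly one outcome.

For a label $\mathtt X\in\{\epsilon,\mathtt S,\mathtt I,\mathtt D,\mathtt{SI},\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$, a **game $\mathtt X$-frame** is a game frame with at least the properties named in $\mathtt X$.

### 2.2 Representation by actual neighborhood frames

**Definition 2.2 (Representation).** An **actual neighborhood frame** assigns a family $N_C(s)\subseteq\mathcal P(\mathtt{ST})$ to each coalition $C$ and state $s$. It **represents** a game frame on the same states if, for all $C$ and $s$,
$$N_C(s)=\{\mathsf{out}(s,\sigma_C)\mid \sigma_C\text{ is available at }s\}.$$
It has **at most $k$ outcomes** if $|\bigcup N_\emptyset(s)|\le k$ for every $s$.

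**Definition 2.3 (AC-representative frames [5]).** An actual neighborhood frame is **AC-representative** if the following hold for all $s$ and all $C\subseteq D$.

1. **Triviality of the empty coalition:** $|N_\emptyset(s)|\le1$.
2. **Liveness:** $\emptyset\notin N_C(s)$.
3. **Inclusion:** each member of $N_D(s)$ is a subset of a member of $N_C(s)$.
4. **Decomposition:** each member of $N_C(s)$ is a union of members of $N_D(s)$.

It is an **AC-representative $\mathtt X$-frame** if it also has, at all states, those of the following properties that are named in $\mathtt X$.

- **AC-seriality:** no $N_C(s)$ is empty.
- **AC-independence:** if $C\cap D=\emptyset$, $X\in N_C(s)$ and $Y\in N_D(s)$, then some member of $N_{C\cup D}(s)$ is a subset of $X\cap Y$.
- **AC-determinism:** all members of $N_{\mathtt{AG}}(s)$ are singletons.

Following [5], we call necessity of a list of conditions **havingness**, and sufficiency **enoughness**.

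**Theorem 2.4 (Chen, Ju and Ågotnes [5]).** For every finite $\mathtt{AG}$, an actual neighborhood frame that represents a game $\mathtt X$-frame is an AC-representative $\mathtt X$-frame. If $|\mathtt{AG}|=2$, the converse holds.

**Definition 2.5 (The representation problem).** An instance of $\mathrm{Rep}(\mathtt X,k)$ is a finite set of agents and a finite actual neighborhood frame with at most $k$ outcomes. The frame is given as a table listing $N_C(s)$ for every $C$ and $s$. The question is whether it represents some game $\mathtt X$-frame.

The conditions of Definition 2.3 can be checked in time polynomial in the size of this table.

### 2.3 Local games

All the definitions above concern one state at a time. As in [5], we fix a state and omit it from the notation. We then speak of a **local game** and a **local structure** $N=(N_C)_{C\subseteq\mathtt{AG}}$.

Local games at different states can be combined by taking the union of their action sets, with foreign actions unavailable. Conversely, a local structure on a set $W$ gives a frame with state set $W$, by using it at every state.

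We use the following immediate consequences of the definitions.

- In an AC-representative local structure, either every $N_C$ is empty, or $N_\emptyset=\{W\}$ for a nonempty $W$ and $\bigcup N_C=W$ for all $C$. In the first case, $N$ represents the game with no available actions, which is independent and deterministic. Enoughness proofs may therefore assume the second case.
- If $N$ represents a game, that game is serial exactly when no $N_C$ is empty. It is deterministic exactly when $N_{\mathtt{AG}}$ consists of singletons.
- Suppose an independent local game has an available action, and let $A_a$ be the set of available actions of agent $a$. Then the available joint actions of $C$ are exactly the elements of $\prod_{a\in C}A_a$.

### 2.4 Coherent profile covers

Up to formulation, the next definition and lemma are from [7]. We include a proof of the version that we use.

**Definition 2.6 (Profiles and coherent covers).** A **profile** of $N$ is a map $\pi$ such that $\pi(C)\in N_C$ for all $C$, and $\pi(D)\subseteq\pi(C)$ whenever $C\subseteq D$. A set $\Omega$ of profiles is a **coherent cover** if it satisfies:

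- **Covering:** every $X\in N_C$ equals $\pi(C)$ for some $\pi\in\Omega$.
- **Coherence:** for all $\pi\in\Omega$, all $C$ and all $t\in\pi(C)$, some $\pi'\in\Omega$ agrees with $\pi$ on all subsets of $C$ and has $t\in\pi'(\mathtt{AG})$.

**Lemma 2.7.** Suppose that $N_\emptyset=\{W\}$ and that no $N_C$ contains $\emptyset$. Then $N$ represents a local game if and only if it has a coherent cover.

*Proof.* Suppose $N$ represents a game. Each available joint action $\sigma$ of $\mathtt{AG}$ gives a profile $C\mapsto\mathsf{out}(\sigma|_C)$. These profiles form a coherent cover, because every outcome of a joint action is an outcome of one of its extensions to $\mathtt{AG}$.

Conversely, let $\Omega$ be a coherent cover. Build a forest whose nodes $x$ carry profiles $\pi_x\in\Omega$, starting with one root for each member of $\Omega$. For every node $x$, coalition $C$ and $t\in\pi_x(C)$, give $x$ a child carrying a profile supplied by coherence. Label the new edge $C$.

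Let $\sigma_x(a)$ be the connected component of $x$ in the subgraph of edges whose labels contain $a$. These components are the actions. Paths in a forest are unique. Hence, for nonempty $C$, we have $\sigma_x|_C=\sigma_y|_C$ exactly when $x$ and $y$ are joined by a path all of whose labels include $C$. In that case $\pi_x(C)=\pi_y(C)$.

We may therefore put $\mathsf{out}(\sigma_x)=\pi_x(\mathtt{AG})$ and make all other joint actions of $\mathtt{AG}$ unavailable. If $\sigma_y$ extends $\sigma_x|_C$, then
$$\pi_y(\mathtt{AG})\subseteq\pi_y(C)=\pi_x(C).$$
This also holds for $C=\emptyset$, since $N_\emptyset=\{W\}$. Moreover, the children of $x$ along edges labelled $C$ supply every element of $\pi_x(C)$. Thus $\mathsf{out}(\sigma_x|_C)=\pi_x(C)$. By covering, $N$ represents this game. ∎

## 3 Representing actual powers with independence

This section concerns the labels $\mathtt I$, $\mathtt{SI}$, $\mathtt{ID}$ and $\mathtt{SID}$. We first prove havingness and enoughness for two outcomes. We then show that no decidable characterization exists for three.

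### 3.1 A representation theorem for two outcomes

**Definition 3.1 (Actual power restriction).** An actual neighborhood frame satisfies **restriction** if, whenever all members of $N_R(s)$ are singletons, we have $N_C(s)=N_{C\cap R}(s)$ for every coalition $C$.

*Intuitively, if $R$ always settles the outcome, then agents outside $R$ add nothing to any coalition.*

**Example 3.2.** Take three agents and $W=\{0,1\}$. Put $N_C=\{W\}$ for $|C|\le1$, and $N_C=\{\{0\},\{1\}\}$ for $|C|\ge2$. This gives an AC-representative $\mathtt{SID}$-frame. Restriction fails for any two distinct two-agent coalitions $R$ and $C$.

**Theorem 3.3 (Two-outcome representation theorem).** Let $\mathtt X$ contain $\mathtt I$, and let $\mathtt{AG}$ be any finite nonempty set. An actual neighborhood frame with at most two outcomes represents a game $\mathtt X$-frame if and only if it is an AC-representative $\mathtt X$-frame satisfying restriction.

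*Proof.*

**Havingness.** By Theorem 2.4, only restriction needs checking. Consider an independent local game with an available action, and suppose all powers of $R$ are singletons. Then $\mathsf{out}(\sigma)=\mathsf{out}(\sigma|_R)$ for every available joint action $\sigma$ of $\mathtt{AG}$. By independence, every available $\sigma_C$ satisfies
$$\mathsf{out}(\sigma_C)=\bigcup\{\mathsf{out}(\tau_R)\mid \tau_R\text{ is available and agrees with }\sigma_C\text{ on }C\cap R\}.$$
The same formula gives $\mathsf{out}(\sigma_C|_{C\cap R})$. Every available joint action of $C\cap R$ extends to one of $C$, so $N_C=N_{C\cap R}$.

**Enoughness: construction of a local game.** Let $N_\emptyset=\{W\}$. If $|W|=1$, one action per agent suffices. Assume $W=\{0,1\}$. There are two cases.

- *Case A: $W\in N_{\mathtt{AG}}$.* Put $R=\mathtt{AG}$.
- *Case B: $W\notin N_{\mathtt{AG}}$.* By restriction, the coalitions with only singleton powers are closed under intersection. Let $R$ be the least one. It is nonempty, since $W\in N_\emptyset$.

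Each agent demands $0$, demands $1$, or abstains. In addition, each agent chooses a bit. Say that $t\in W$ is **carried** if $\{t\}\in N_D$, where $D$ is the set of members of $R$ demanding $t$. By AC-independence and liveness, at most one outcome is carried.

If $t$ is carried, the outcome set is $\{t\}$. If nothing is carried, the outcome set is $W$ in Case A. In Case B, the unique outcome is then the sum modulo $2$ of the bits chosen by $R$. All joint actions are available, so the game is independent.

**Enoughness: verification.** Let $N'$ be the structure of actual powers of this game. Only the actions of $R$ matter, so $N'_C=N'_{C\cap R}$. The same identity holds for $N$. It therefore suffices to consider $C\subseteq R$.

In Case B, both $N_R$ and $N'_R$ equal $\{\{0\},\{1\}\}$. In the remaining situations, either Case A holds or $C\subsetneq R$. Then $W\in N_C$, by inclusion or by minimality of $R$.

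Fix a joint action of $C$, and let everybody else abstain. If nothing is carried, both outcomes are possible: this is immediate in Case A, and in Case B a member of $R\setminus C$ can change its bit. In particular, letting all of $C$ abstain shows that $W\in N'_C$.

If a joint action of $C$ has outcome set $\{t\}$, the same observation shows that $t$ is carried by a subset of $C$. Hence $\{t\}\in N_C$, by decomposition. Conversely, suppose $\{t\}\in N_C$ and all of $C$ demand $t$. By decomposition, $t$ is carried whatever the others do. Thus $N'_C=N_C$. ∎

### 3.2 Undecidability for three outcomes

A **tile system** consists of a finite nonempty set $T$ and relations $H,V\subseteq T^2$. A **tiling** is a map $\tau:\mathbb N^2\to T$ such that, for all $n,l$,
$$(\tau(n,l),\tau(n+1,l))\in H\quad\text{and}\quad(\tau(n,l),\tau(n,l+1))\in V.$$
It is **periodic** if it has a common positive period in both arguments. We use two classical results.

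- Some tile system has a tiling but no periodic tiling (Berger [2]).
- No decidable set of tile systems contains every system with a periodic tiling while containing no system without a tiling (Gurevich and Koryakov [9]; see also [3]).

**Theorem 3.4 (Three-outcome undecidability theorem).** Consider actual neighborhood frames with exactly three states and any finite number of agents.

1. No decidable class of these frames both contains every frame that represents a game $\mathtt{SID}$-frame with finitely many actions, and contains only frames that represent game $\mathtt I$-frames. In particular, $\mathrm{Rep}(\mathtt X,k)$ is undecidable whenever $\mathtt X$ contains $\mathtt I$ and $k\ge3$.
2. There is no computable function $F$ with the following property: every such $n$-agent frame that represents a game $\mathtt{SID}$-frame with finitely many actions also represents a game $\mathtt I$-frame with at most $F(n)$ actions.
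3. Some such frame represents a game $\mathtt{SID}$-frame, but no game $\mathtt I$-frame with finitely many actions.

*The idea is to give each Boolean relation its own coalition. One joint action of this coalition excludes the third outcome and makes the game display the relation. All its other joint actions leave every outcome open. A single agent, shared by all these coalitions, is used to compare the relations.*

*Proof.* Fix a tile system $(T,H,V)$, and put $W=\{0,1,2\}$.

**Step 1: describing tilings by Boolean functions.** Let $M=\{x_0,x_1,y_0,y_1\}$. Given nonempty sets $A_a$ for $a\in M$, call the elements of $A=\prod_{a\in M}A_a$ **points**. For $E\subseteq M$, an **$E$-slice** is the set of all points with given coordinates in $E$.

We use symbols $h_i$, $v_j$ and $\theta^d_{ij}$, for $i,j\in\{0,1\}$ and $d\in T$. A **solution** consists of sets $A_a$ and an interpretation of each symbol as a function $A\to\{0,1\}$, subject to two groups of conditions.

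The **slice conditions** are:

- $\theta^d_{ij}$ is constant on every $\{x_i,y_j\}$-slice;
- $h_i$ is constant on every $\{x_0,x_1\}$-slice, and takes the value $1$ somewhere on every $\{x_i\}$-slice;
- $v_j$ is constant on every $\{y_0,y_1\}$-slice, and takes the value $1$ somewhere on every $\{y_j\}$-slice.

The **point conditions** require the following at every point, for all $i,j$:

- $\bigvee_{d\in T}\theta^d_{ij}$;
- $\neg(h_i\wedge\theta^d_{ij}\wedge\theta^{d'}_{1-i,j})$ whenever $(d,d')\notin H$;
- $\neg(v_j\wedge\theta^d_{ij}\wedge\theta^{d'}_{i,1-j})$ whenever $(d,d')\notin V$.

A tiling $\tau$ gives a solution with all $A_a=\mathbb N$. Interpret $h_i$ as "$x_{1-i}=x_i+1$", interpret $v_j$ as "$y_{1-j}=y_j+1$", and interpret $\theta^d_{ij}$ as "$\tau(x_i,y_j)=d$". If $\tau$ is periodic, working modulo its period gives a finite solution.

Conversely, take a solution, and read the subscripts of symbols and coordinates modulo $2$. The slice conditions give a sequence $\alpha_n\in A_{x_n}$ such that $h_n=1$ whenever $x_n=\alpha_n$ and $x_{n+1}=\alpha_{n+1}$. They give a corresponding sequence $\beta_l\in A_{y_l}$ for $v$.

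Order $T$, and let $\tau(n,l)$ be the least $d$ for which $\theta^d_{nl}=1$ when $x_n=\alpha_n$ and $y_l=\beta_l$. The point conditions, applied at the points with coordinates $\alpha_n,\alpha_{n+1},\beta_l,\beta_{l+1}$, show that $\tau$ is a tiling. If the solution is finite, both sequences can be chosen to run around cycles, and then $\tau$ is periodic.

**Step 2: replacing the point conditions by triangles.** Apply the usual conversion to 3-CNF, using auxiliary Boolean symbols. The point conditions become a list of prohibitions
$$(u_1,u_2,u_3)\ne(b_1,b_2,b_3),$$
each with three distinct symbols $u_l$ and three bits $b_l$. An assignment satisfies the point conditions exactly when it extends to one obeying all the prohibitions.

Build a graph $\Gamma$ in which every vertex $u$ has a **list** $L(u)\subsetneq W$. Begin with the symbols as pairwise nonadjacent vertices, each with list $\{0,1\}$. For every prohibition, add six new vertices with these lists:

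| Vertex | $w_1$ | $w_2$ | $w_3$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|---|
| List | $\{0,2\}$ | $\{1,2\}$ | $\{2,1-b_3\}$ | $\{1-b_1\}$ | $\{1-b_2\}$ | $\{2\}$ |

Add the edges of the triangle $w_1w_2w_3$ and of the three triangles $u_lw_lc_l$. No other triangles arise, since symbols are nonadjacent and so are new vertices belonging to different prohibitions.

Call a coloring **admissible** if it respects the lists and no triangle receives three colors. For each $l$, the triangle $u_lw_lc_l$ imposes precisely this implication:
$$u_l\text{ has color }b_l\quad\Longrightarrow\quad w_l\text{ has color }l-1.$$
So a violated prohibition forces three colors on $w_1w_2w_3$.

If the prohibition is obeyed, choose one $l$ for which $u_l$ does not have color $b_l$. Give $w_l$ the color in its list other than $l-1$, and give each other $w_{l'}$ the color $l'-1$. None of the four triangles then has three colors.

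Thus an assignment to the original symbols satisfies the point conditions if and only if it extends to an admissible coloring.

**Step 3: the agents and four tests.** The set $\mathtt{AG}$ consists of:

- the four elements of $M$;
- a **referee** $r$ and a **fallback agent** $f$;
- a **switch** $\{u\}$ for each vertex $u$;
- a **switch** $\{u,w\}$ for each pair of distinct nonadjacent vertices.

For a vertex $u$, let $K_u$ be the coalition consisting of $r$ and all switches containing $u$. If $u$ and $w$ are adjacent, then $K_u\cap K_w=\{r\}$.

We impose the following tests on a local structure $N$ on $W$.

- **(T1)** $W\notin N_{\mathtt{AG}\setminus\{r\}}$.
- **(T2)** For each vertex $u$, some member of $N_{K_u}$ is a subset of $L(u)$.
- **(T3)** For each vertex $u$, every member of $N_{K_u\cup M}\setminus\{W\}$ is a singleton.
- **(T4)** If a symbol $u$ must be constant on every $E$-slice, every member of $N_{K_u\cup E}\setminus\{W\}$ is a singleton. If $u$ must take the value $1$ on every $E$-slice, every member of $N_{K_u\cup E}\setminus\{W\}$ contains $1$.

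**Step 4: an independent game passing the tests gives a solution.** Suppose $N$ passes the tests and represents an independent local game. For $a\in M$, let $A_a$ be the set of available actions of $a$.

For each vertex $u$, use (T2) to choose an available joint action $\sigma_u$ of $K_u$ with $\mathsf{out}(\sigma_u)\subseteq L(u)$. No extension of $\sigma_u$ has outcome set $W$. By independence and (T3), there is a function $P_u:A\to L(u)$ such that
$$\mathsf{out}(\sigma_u\cup m)=\{P_u(m)\}\qquad\text{for all }m\in A.$$
For $E\subseteq M$, the image under $P_u$ of the slice given by $m_E$ is $\mathsf{out}(\sigma_u\cup m_E)$. So (T4) gives the slice conditions.

Now let $u,u',u''$ form a triangle, and let $m$ be a point. After removing $r$, the coalitions $K_u,K_{u'},K_{u''}$ and $M$ are pairwise disjoint. By independence, there is an available joint action $\eta$ of $\mathtt{AG}\setminus\{r\}$ that agrees with all of $\sigma_u,\sigma_{u'},\sigma_{u''}$ and $m$.

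Completing $\eta$ by the referee's action $\sigma_u(r)$ gives the outcome $P_u(m)$. The same holds for $u'$ and $u''$. Hence
$$\{P_u(m),P_{u'}(m),P_{u''}(m)\}\subseteq\mathsf{out}(\eta)\ne W,$$
where the inequality is (T1). Thus $u\mapsto P_u(m)$ is admissible for every $m$, and we have a solution. It is finite if the game has finitely many actions.

**Step 5: a solution gives a game passing the tests.** Take a solution. By Step 2, extend it pointwise to functions $P_u:A\to L(u)$, one for each vertex, that give an admissible coloring at every point.

Each $a\in M$ chooses an element of $A_a$. The referee chooses a vertex, and the fallback agent chooses an element of $W$. The switch $\{u\}$ chooses $u$ or "off". The switch $\{u,w\}$ chooses $u$ or $w$.

Call a vertex **on** if every switch containing it chooses it. The vertices that are on form a clique. Fix an order of the vertices, and let $m$ be the point chosen by $M$. The unique outcome is determined as follows.

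1. If the referee's vertex $u$ is on, the outcome is $P_u(m)$.
2. Otherwise, if at least two vertices are on, it is $P_w(m)$ for the first such vertex $w$.
3. Otherwise, it is the choice of the fallback agent.

This is a local $\mathtt{SID}$-game. It has finitely many actions if the solution is finite.

To check (T1), fix all actions except the referee's. If at most one vertex is on, at most two outcomes are possible. If at least two are on, every possible outcome is the color of a vertex that is on. A clique in an admissible coloring has at most two colors, so (T1) holds.

For the other tests, let $E\subseteq M$ and fix an available joint action of $K_u\cup E$. If every member of $K_u$ chooses $u$, its outcome set is the image under $P_u$ of an $E$-slice.

Otherwise, let every switch $\{w\}$ with $w\ne u$ choose "off". These switches lie outside $K_u\cup E$. Now at most $u$ is on. The referee's vertex is not on, since either it differs from $u$ or some switch in $K_u$ does not choose $u$. The fallback agent therefore decides, and the outcome set is $W$. These two cases give (T2), (T3) and (T4).

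**Step 6: conclusion.** Suppose there were a decidable class as in item 1. Given a tile system, compute $\mathtt{AG}$ and list the finitely many local structures on $W$ that pass the tests. Accept if one of the corresponding three-state frames belongs to the class.

By Steps 1 and 5, every system with a periodic tiling is accepted. By Steps 4 and 1, every accepted system has a tiling. This contradicts the theorem of Gurevich and Koryakov, and proves item 1.

If $F$ were as in item 2, the frames representing a game $\mathtt I$-frame with at most $F(|\mathtt{AG}|)$ actions would form a decidable class excluded by item 1.

For item 3, apply Step 5 to a solution for Berger's tile system. If the resulting frame also represented a game $\mathtt I$-frame with finitely many actions, Steps 4 and 1 would give a periodic tiling. ∎

## 4 Representing actual powers without independence

This section concerns the labels $\epsilon$, $\mathtt S$, $\mathtt D$ and $\mathtt{SD}$. We first show that the two-agent conditions yield a coherent cover when there are at most three outcomes. We then show that, with four outcomes, coherent covers can simulate alternating computations.

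### 4.1 A representation theorem for three outcomes

A family $\mathcal D$ of coalitions is **convex** if $E\subseteq F\subseteq G$ and $E,G\in\mathcal D$ imply $F\in\mathcal D$. A **partial profile** on $\mathcal D$ is a map on $\mathcal D$ that satisfies the two requirements on profiles there.

**Lemma 4.1 (Extension).** Let $N$ be AC-representative, with $N_\emptyset=\{W\}$ and $|W|\le3$. Let $t,t'\in W$ be distinct, and put $P=\{t,t'\}$. Every partial profile $\pi$ on a convex family $\mathcal D$, with values among $\{t\}$, $P$ and $W$, extends to a profile all of whose values contain $t$.

*Proof.* Define
$$\begin{aligned}
\mathcal U&=\{F\mid \{t\}\in N_F,\text{ and }\pi(G)=\{t\}\text{ for all }G\in\mathcal D\text{ with }G\supseteq F\},\\
\mathcal L&=\{F\notin\mathcal U\mid W\in N_F,\text{ and }\pi(E)=W\text{ for all }E\in\mathcal D\text{ with }E\subseteq F\}.
\end{aligned}$$
By decomposition, $\mathcal U$ is closed under supersets. By this and inclusion, $\mathcal L$ is closed under subsets. Let $\mathcal R$ consist of the remaining coalitions. We claim:

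> $(\dagger)$ If $F\in\mathcal R$ and $N_F$ contains $\{t\}$ or $W$, then it contains $P$.

Suppose $F\in\mathcal R$ and $P\notin N_F$. If $\{t\}\in N_F$, then some $G\in\mathcal D$ has $G\supseteq F$ and $\pi(G)\supseteq P$, because $F\notin\mathcal U$. Inclusion then gives $W\in N_F$.

If $W\in N_F$, then some $E\in\mathcal D$ has $E\subseteq F$ and $t\in\pi(E)\subseteq P$, because $F\notin\mathcal L$. Decomposition then gives $\{t\}\in N_F$.

So either assumption yields both $E$ and $G$. By convexity, $F\in\mathcal D$, and
$$P\subseteq\pi(G)\subseteq\pi(F)\subseteq\pi(E)\subseteq P.$$
This puts $P$ in $N_F$, a contradiction. The claim follows.

Now set
$$\pi'(F)=\begin{cases}
\{t\}&\text{if }F\in\mathcal U,\\
W&\text{if }F\in\mathcal L,\\
P&\text{if }F\in\mathcal R\text{ and }P\in N_F,\\
W\setminus\{t'\}&\text{if }F\in\mathcal R\text{ and }P\notin N_F.
\end{cases}$$
In the last case, $N_F$ contains none of $\{t\}$, $P$ and $W$, by $(\dagger)$. Some member of $N_F$ contains $t$. Since $|W|\le3$, that member must be $W\setminus\{t'\}$. Hence $\pi'(F)\in N_F$ in every case.

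The map $\pi'$ extends $\pi$. Indeed, a coalition $F\in\mathcal D$ lies in $\mathcal U$ if $\pi(F)=\{t\}$, lies in $\mathcal L$ if $\pi(F)=W$, and otherwise lies in $\mathcal R$ with $P=\pi(F)\in N_F$.

Finally, let $F\subseteq F'$. If $F'\in\mathcal U$ or $F\in\mathcal L$, then $\pi'(F')\subseteq\pi'(F)$ is immediate. Otherwise, both coalitions lie in $\mathcal R$. If $P\in N_F$, decomposition puts $\{t\}$ or $P$ in $N_{F'}$. If $P\in N_{F'}$, inclusion puts $P$ or $W$ in $N_F$. By $(\dagger)$, therefore, $P$ belongs to both families or to neither. Thus $\pi'(F')=\pi'(F)$. ∎

**Theorem 4.2 (Three-outcome representation theorem).** Let $\mathtt X$ not contain $\mathtt I$, and let $\mathtt{AG}$ be any finite nonempty set. An actual neighborhood frame with at most three outcomes represents a game $\mathtt X$-frame, possibly with infinitely many actions, if and only if it is an AC-representative $\mathtt X$-frame.

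*Proof.* Havingness is Theorem 2.4. For enoughness, let $N_\emptyset=\{W\}$. By Lemma 2.7, it suffices to show that the set of all profiles is a coherent cover. This is clear if $|W|=1$, so assume $|W|\ge2$.

For covering, let $X\in N_C$. Choose $t\in X$ and $t'\in W\setminus\{t\}$, with $t'\in X$ if possible. Apply Lemma 4.1 to the partial profile on $\{C\}$ with value $X$.

For coherence, let $\pi$ be a profile and let $t\in\pi(C)$. If $t\in\pi(\mathtt{AG})$, use $\pi$ itself. Otherwise, choose $t'\in\pi(\mathtt{AG})$. Every $E\subseteq C$ has $\pi(E)\supseteq\{t,t'\}$. So Lemma 4.1 applies to the restriction of $\pi$ to $\mathcal P(C)$. ∎

**Example 4.3.** The bound three is attained already with three agents, in the sense that the theorem fails for four outcomes. Write $013$ for $\{0,1,3\}$, and similarly for other sets. The following table defines an AC-representative $\mathtt{SD}$-frame.

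| Coalitions | Actual powers |
|---|---|
| $\emptyset$ | $0123$ |
| $a$ and $b$ | $013,\ 023$ |
| $c$ | $012,\ 023$ |
| $ab$ and $ac$ | $01,\ 02,\ 1,\ 2,\ 3$ |
| $bc$ | $02,\ 03,\ 1,\ 2,\ 3$ |
| $abc$ | $0,\ 1,\ 2,\ 3$ |

A coherent cover would contain a profile with $\pi(ab)=01$ and $\pi(abc)=0$. This forces $\pi(a)=\pi(b)=013$, and then $\pi(ac)=01$ and $\pi(bc)=03$. No power of $c$ includes both of these sets.

### 4.2 Exponential-time completeness for four outcomes

**Theorem 4.4 (Four-outcome complexity theorem).** Let $\mathtt X$ not contain $\mathtt I$, and let $k\ge4$. Then $\mathrm{Rep}(\mathtt X,k)$ is EXPTIME-complete under polynomial-time many-one reductions. Hardness holds for frames with exactly four states.

*Two outcomes will serve as bits, and the other two as phases of a computation. A coalition stores a bit by excluding it. Coherence then forces the stored bits to be carried from one phase to the other.*

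*Proof.*

**The upper bound.** Treat each state separately. Check seriality and determinism as in Section 2.3, if required. Unless all $N_C$ are empty, also check the hypotheses of Lemma 2.7, which are necessary by Theorem 2.4.

There are at most $\prod_C|N_C|\le2^{\sum_C|N_C|}$ profiles. List them, and repeatedly delete any profile for which coherence fails in the remaining set. The result is the largest set satisfying coherence. A coherent cover exists exactly when this set satisfies covering. The procedure takes exponential time.

**Step 1: the source problem.** We are given a circuit of AND and NOT gates defining a relation $\rho\subseteq(\{0,1\}^n)^3$, with $n\ge2$. Every string in a triple of $\rho$ begins with $01$. Call a set $Z$ of strings **closed** if each $z\in Z$ has $z',z''\in Z$ with $(z,z',z'')\in\rho$. We claim that the existence of a nonempty closed set is EXPTIME-hard.

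By [4], every language in EXPTIME is accepted by an alternating machine using polynomial space. We may assume that each nonhalting configuration has two successors, possibly equal. Adding a binary step counter, with rejection on overflow, makes the configuration graph acyclic. Encode configurations by strings beginning with $01$, and let $\rho$ consist of:

- $(z,z',z'')$, for universal $z$ with successors $z',z''$;
- $(z,z',z')$, for existential $z$ with a successor $z'$;
- $(z,z_{\rm in},z_{\rm in})$, for accepting halting $z$, where $z_{\rm in}$ is the initial configuration.

A circuit for $\rho$ can be built in polynomial time. If the machine accepts, the configurations from which it accepts form a nonempty closed set.

Conversely, let $Z$ be nonempty and closed. Induction along the acyclic graph shows that the machine accepts from every member of $Z$. Following successors within $Z$ leads to an accepting halting configuration, so $z_{\rm in}\in Z$. This proves the claim.

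**Step 2: two sets of clauses.** Put $W=\{0,1,p,q\}$. Call $p$ and $q$ **phases**, and write $\bar p=q$ and $\bar q=p$.

Take three disjoint **registers** $B_0,B_1,B_2$, each an ordered set of $n$ Boolean variables. Use them as the inputs of the circuit, and add one variable for each gate. Let $e_0,e_1$ be the first two variables of $B_0$.

A **clause** is a disjunction of two equalities between variables. Both constant assignments satisfy every clause. The set $\Phi_p$ contains:

- for a gate $v=\neg x$, the clauses $(x=e_0\vee v=e_0)$ and $(x=e_1\vee v=e_1)$;
- for a gate $v=x\wedge y$, the clauses $(x=e_1\vee v=e_0)$ and $(x=e_0\vee v=y)$;
- for the output $v$, the clause $(v=e_1\vee v=e_1)$.

When $(e_0,e_1)=(0,1)$, these clauses say exactly that the gates are evaluated correctly and that $(B_0,B_1,B_2)\in\rho$.

The set $\Phi_q$ contains the clauses
$$B_j[1]=B_j[2]\ \vee\ B_j[l]=B_0[l]\qquad(j\in\{1,2\},\ 1\le l\le n).$$
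They say that $B_j=B_0$ whenever the first two bits of $B_j$ differ.

**Step 3: cells and links.** We build a set $Q$ of **cells**, each with a domain included in $W$. The variables are cells with domain $\{0,1\}$. We also build **links**. A link $\ell$ is a two-element set of cells, equipped with a phase and a two-element **forbidden pair** $P_\ell\subseteq W$.

For each phase $r$ and each clause $(x_0=y_0\vee x_1=y_1)$ of $\Phi_r$, add a cell $g$ with domain $\{0,1\}$ and cells $c_0,c_1$ with domain $\{0,1,\bar r\}$. Finally, add a single cell $c_*$ with domain $\{0,1,q\}$. For $i\in\{0,1\}$, the links are:

| Link | Phase | Forbidden pair |
|---|---|---|
| $\{c_i,x_i\}$ and $\{c_i,y_i\}$ | $r$ | $\{0,1\}$ |
| $\{c_i,g\}$ | $r$ | $\{\bar r,i\}$ |
| $\{c_*,e_i\}$ | $p$ | $\{q,1-i\}$ |

The first two links coincide if $x_i$ and $y_i$ are the same variable. Call the cells with three-element domains **control cells**. Every link contains exactly one control cell, and all links at a given control cell have the same phase.

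A **valuation** $\nu$ gives each cell a value in its domain. Write $\nu[\ell]$ for the set of values taken on $\ell$. The valuation **violates** a link $\ell$ if $\nu[\ell]=P_\ell$. A **position** is a pair $(t,\nu)$ such that $t\in W\setminus\nu[Q]$ and $\nu$ violates no link of phase $t$. Positions have two properties.

**(P1)** *If $(r,\nu)$ is a position and $r$ is a phase, then $\nu$ satisfies $\Phi_r$. If also $r=p$ and $\nu(c_*)=q$, then $(\nu(e_0),\nu(e_1))=(0,1)$.*

For a clause of $\Phi_r$, put $i=\nu(g)$. The link $\{c_i,g\}$ forces $\nu(c_i)$ to be a bit. The other links at $c_i$ then give $\nu(x_i)=\nu(c_i)=\nu(y_i)$. The second assertion follows from the links at $c_*$.

**(P2)** *Every assignment satisfying $\Phi_r$ extends to a position $(r,\nu)$. If $r=p$ and $(e_0,e_1)=(0,1)$, we may also require $\nu(c_*)=q$.*

For each clause of $\Phi_r$, choose a true disjunct $x_i=y_i$. Give $g$ the value $i$, give $c_i$ the common value of $x_i$ and $y_i$, and give $c_{1-i}$ the value $\bar r$. Give all remaining cells the value $0$. This violates no link of phase $r$. Under the additional hypothesis, neither does changing the value of $c_*$ to $q$.

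**Step 4: blocks and their powers.** The **blocks** are $\emptyset$, the singletons of cells, the links, the registers and $Q$. Links and registers are pairwise incomparable, and any two of them share at most one cell. Hence blocks are closed under intersection. Define
$$\begin{aligned}
M_\emptyset&=\{W\},&
M_{\{c\}}&=\{W\setminus\{a\}\mid a\text{ is in the domain of }c\},\\
M_Q&=\{\{t\}\mid t\in W\},&
M_{B_j}&=\{\{p,q\},\{0\},\{1\}\}.
\end{aligned}$$
For a link $\ell$ of phase $r$, let $M_\ell$ consist of the nonempty $X\subseteq W$ such that:

- $X\cap\mu[\ell]=\emptyset$ for some valuation $\mu$ of the cells of $\ell$; and
- if $r\in X$, then $X\cap P_\ell\ne\emptyset$.

Define profiles and coherent covers of $M$ as in Definition 2.6, with blocks in place of coalitions and $Q$ in place of $\mathtt{AG}$.

Each profile $\pi$ determines a pair $(t,\nu)$ by $\pi(Q)=\{t\}$ and $\pi(\{c\})=W\setminus\{\nu(c)\}$. This pair is a position. Indeed, $t$ lies in every value of $\pi$, so $t\notin\nu[Q]$. For a link $\ell$ of phase $t$, the set $\pi(\ell)$ meets $P_\ell$ and avoids $\nu[\ell]$, so $\ell$ is not violated.

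Conversely, given a position $(t,\nu)$, we obtain a profile by choosing, separately for each link or register $\ell$, any $X\in M_\ell$ with
$$t\in X\subseteq W\setminus\nu[\ell].\tag{1}$$
Such a choice always exists. For a register, take $\{p,q\}$ if $t$ is a phase, and $\{t\}$ otherwise. For a link of phase $t$, take $W\setminus\nu[\ell]$. This set meets $P_\ell$, since $|\nu[\ell]|\le2$ and $\nu[\ell]\ne P_\ell$. For any other link, take $\{t\}$.

**Step 5: a coherent cover of $M$ gives a nonempty closed set.** Let $\Omega$ be a coherent cover. Let $Z$ consist of the strings beginning with $01$ that occur as the contents of $B_0$ in profiles of $\Omega$.

By covering, some profile has $\nu(c_*)=q$. Apply coherence to the block $\{c_*\}$ and the outcome $p$. By (P1), the resulting profile shows that $Z$ is nonempty.

Let $z\in Z$ occur in $\pi$. Both bits are values of its valuation, so its outcome is a phase and $\pi(B_0)=\{p,q\}$. Coherence gives $\pi'\in\Omega$ with outcome $p$ and with $z$ in $B_0$. By (P1), its registers contain a triple $(z,z_1,z_2)\in\rho$.

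For $j=1,2$, we have $\pi'(B_j)=\{p,q\}$. Coherence gives a profile with outcome $q$ and with $z_j$ in $B_j$. Since $z_j$ begins with $01$, the clauses $\Phi_q$ put $z_j$ in $B_0$ as well. Thus $z_1,z_2\in Z$, and $Z$ is closed.

**Step 6: a nonempty closed set gives a coherent cover of $M$.** Let $Z$ be nonempty and closed. For each $z\in Z$, fix $z',z''\in Z$ with $(z,z',z'')\in\rho$. Define two sets of assignments to the variables.

- $G_p$ contains the two constant assignments and the circuit evaluations on the triples $(z,z',z'')$.
- $G_q$ contains the two constant assignments and, for each $z\in Z$, the assignments with registers $(z,0^n,0^n)$, $(z',z',0^n)$ and $(z'',0^n,z'')$ and all gate variables $0$.

Every member of $G_r$ satisfies $\Phi_r$. Moreover, $G_p$ and $G_q$ have the same projection to each register.

Call a position $(t,\nu)$ **good** if $\nu$ is constant on the variables, or if $t$ is a phase and the restriction of $\nu$ to the variables lies in $G_t$. Let $\Omega$ consist of all profiles with good positions. We first prove an extension property.

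> $(\ddagger)$ Let $\ell$ be a singleton block or a link, let $\mu$ be a valuation of its cells, and let $t\in W\setminus\mu[\ell]$. If $\ell$ is a link of phase $t$, assume that $\mu$ does not violate it. Then $\mu$ extends to a good position $(t,\nu)$.

If $t$ is a bit, give all other cells the value $1-t$. Every variable then has value $1-t$, and there are no links of phase $t$.

Now let $t$ be a phase. If $c_*\in\ell$ and $\mu(c_*)=q$, then $t=p$, and any $e_i\in\ell$ has value $i$. Apply (P2) to a nonconstant member of $G_p$.

In the remaining case, choose a bit $b$ as follows. If $\ell$ contains a variable, use its value. Otherwise, if $\ell$ contains a control cell whose value is a bit, use that bit. Otherwise, use $0$. Give every cell outside $\ell$ the value $b$, with one exception: if $\ell$ contains a cell $c_i$ of value $\bar t$, and the associated cell $g$ lies outside $\ell$, give $g$ the value $1-i$.

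All variables now have value $b$, and no cell has value $t$. Consider a control cell whose links have phase $t$.

- If it is $c_*$, its value is a bit, so neither of its links is violated.
- If it is some $c_i$ whose value is a bit, that value is $b$. For $c_i\in\ell$, this follows from the choice of $b$ and the hypothesis on $\mu$. So none of its links is violated.
- If it is some $c_i$ of value $\bar t$, it lies in $\ell$, and only $\{c_i,g\}$ could be violated. The hypothesis on $\mu$ excludes this if $g\in\ell$. The exception above excludes it otherwise.

This proves $(\ddagger)$. In particular, each of the four outcomes occurs in $\Omega$. This gives covering for $\emptyset$, $Q$ and the registers, and coherence for $\emptyset$. Coherence for $Q$ is trivial. For singleton blocks, both properties follow directly from $(\ddagger)$.

For a link $\ell$, take $X\in M_\ell$, a valuation $\mu$ of $\ell$ avoiding $X$, and $t\in X$. If $t$ is the phase of $\ell$, then $X$ meets $P_\ell$, so $\mu$ does not violate $\ell$. By $(\ddagger)$ and (1), some profile in $\Omega$ has outcome $t$, valuation $\mu$ on $\ell$, and value $X$ at $\ell$. This gives both covering and coherence for links.

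It remains to check coherence for a register. A change of outcome is possible only from one phase $r$ to the other. The current assignment lies in $G_r$. Choose a member of $G_{\bar r}$ with the same contents in that register, and apply (P2) and (1). Both profiles assign $\{p,q\}$ to the register, as required. Thus $\Omega$ is a coherent cover.

**Step 7: using logarithmically many agents.** The input must list every coalition, so we cannot afford one agent per cell. Divide the cells into five sorts: the three registers, the control cells, and all other cells. Put $d=\lceil\log_2|Q|\rceil$.

For each sort, take $2d$ new agents. Give the cells of that sort distinct $d$-element sets of these agents as **codes**. This is possible because $\binom{2d}{d}\ge2^d$. Let $\mathtt{AG}$ consist of all $10d$ agents.

For a block $\ell\ne Q$, let $\iota(\ell)$ be the union of the codes of its cells, and put $\iota(Q)=\mathtt{AG}$. For a coalition $C$, let $\lambda(C)$ be the least block containing every cell whose code is a subset of $C$.

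Both maps preserve inclusion. Moreover, $\lambda(\iota(\ell))=\ell$ for every block, because distinct codes are incomparable, the cells of a link have different sorts, and each register is a whole sort. Define
$$N_C=M_{\lambda(C)}.$$

If $\Omega$ is a coherent cover of $M$, then $\{\pi\circ\lambda\mid\pi\in\Omega\}$ is one of $N$. The requirements at $C$ follow from those at $\lambda(C)$, since $\lambda(\mathtt{AG})=Q$. Conversely, if $\Omega$ is a coherent cover of $N$, then $\{\pi\circ\iota\mid\pi\in\Omega\}$ is one of $M$. The requirements at $\ell$ follow from those at $\iota(\ell)$.

By Lemma 2.7 and Steps 5 and 6, $N$ represents a local game exactly when $\rho$ has a nonempty closed set. Every $N_C$ is nonempty and $N_{\mathtt{AG}}$ consists of singletons, so any represented game is serial and deterministic. The reduction therefore works for all four labels.

Finally, there are $2^{10d}\le(2|Q|)^{10}$ coalitions, so the table of the four-state frame can be computed in polynomial time. ∎

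**Remark.** Consider any fixed finite list of first-order conditions on agents, states, coalitions and the listed powers, using membership and the usual set operations. Definitions 2.3 and 3.1 are of this kind. Such a list can be checked in polynomial time. Since $\mathrm P\ne\mathrm{EXPTIME}$, no such list characterizes any of the four classes of this section on four-state frames for all finite numbers of agents.

## 5 Concluding remarks

Direct conditions on actual powers can cover all finite numbers of agents for at most two outcomes when independence is imposed, and for at most three when it is not. One more outcome makes representability undecidable in the first case and EXPTIME-complete in the second. Seriality and determinism affect neither threshold.

Both lower bounds need an unbounded number of agents. If the numbers of agents and outcomes are both fixed, there are only finitely many AC-representative local structures up to renaming. The results therefore concern characterizations that are uniform in the number of agents, as Pauly's is. They leave open which natural restrictions on games restore such a characterization beyond the two thresholds.
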